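# Characterizing the Equality-Free Horn Modal Logics Whose Consistent Normal Extensions Are All NP-Complete

Claude

*Autonomous unpublished manuscript*

### Abstract

Halpern and Rêgo showed that negative introspection, $\neg Kp \Rightarrow K\neg Kp$, makes modal satisfiability *NP*-complete, whatever other axioms are consistently added. We show that, for normal logics with one modal operator, much less suffices. Satisfiability is *NP*-complete for every consistent, finitely axiomatizable logic containing the weaker axiom $\neg KKp \Rightarrow K(Kp \Rightarrow K\mathit{false})$. It is also *NP*-complete for every consistent logic containing one of an explicit family of periodicity axioms. For logics defined by equality-free universal Horn conditions on frames, with or without seriality, these conditions are exact. If such a logic is not periodic, then it has undecidable extensions. If it also lacks the weaker axiom, then one further axiom makes satisfiability *NEXPTIME*-hard.

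## 1 Introduction

The complexity of satisfiability in modal logic has been studied since Ladner [1977] proved that it is *PSPACE*-complete for K, T, and S4, and *NP*-complete for S5. Halpern and Rêgo [2006] traced the difference to negative introspection. Among the logics built from the knowledge, consistency, and two introspection axioms, those with negative introspection are *NP*-complete and the rest are *PSPACE*-complete. In the published version [Halpern and Rêgo 2007], they extended the upper bound to every extension of K5, the logic of negative introspection. These extensions had been described by Nagle and Thomason [1985], who showed that they are all finitely axiomatizable.

A second line of work considers frames defined by universal Horn sentences. Hemaspaandra and Schnoor [2008] proved that the consistent logics obtained in this way are *NP*-complete or *PSPACE*-hard, and the matching *PSPACE* bound is in [Michaliszyn and Otop 2012; Michaliszyn, Otop, and Kieroński 2015]. As Hemaspaandra and Schnoor point out, their result and that of Halpern and Rêgo are incomparable. Theirs covers many logics without negative introspection, but it does not cover all extensions of these logics.

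We determine exactly when the *NP* bound survives the addition of axioms. Throughout, logics are normal and have one modal operator. A *Horn logic* is the logic of all frames, or of all serial frames, that satisfy a set of equality-free universal Horn clauses. Consider the following axioms, where $0 \le n<m$ and $j\geq 1$:

A5. $\neg Kp \Rightarrow K\neg Kp$ (Negative Introspection)

W. $\neg KKp \Rightarrow K(Kp \Rightarrow K\mathit{false})$ (Weak Negative Introspection)

P$_{n,m}$. $K^np \Leftrightarrow K^mp$ (Repetition)

C$_j$. $KK\neg K\mathit{false} \,\land\, K(\neg Kp \Rightarrow K^j\neg Kp) \,\land\, K(Kp \Rightarrow K^jKp)$ (Cyclic Introspection)

Call a logic *periodic* if it contains both W and some P$_{n,m}$, or if it contains some C$_j$. Every extension of K5 is periodic, since A5 yields W and P$_{2,3}$. We show that the consistent Horn logics fall into three classes.

| The Horn logic $L$ | Consistent extensions by finitely many axioms | Arbitrary consistent extensions |
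|---|---|---|
| is periodic | all *NP*-complete | all *NP*-complete and finitely axiomatizable |
| is not periodic and contains W | all *NP*-complete | continuum many, some undecidable |
| is not periodic and lacks W | some *NEXPTIME*-hard | continuum many, some undecidable |

Since *NP* $\neq$ *NEXPTIME*, the characterization needs no complexity-theoretic assumption.

Several of our tools have precedents. Well-quasi-orders were used to treat all extensions of a logic by Fine [1971] for S4.3 and by Bezhanishvili and Hodkinson [2004] for S5$^2$. Other *NP* bounds for whole families of extensions are in [Spaan 1993; Litak and Wolter 2005]. Closing a tree under Horn clauses is the basic device of the work on Horn logics cited above. Our tiling reduction follows the usual lower bound for two-variable logic [Fürer 1984], and our construction of continuum many logics from an antichain of frames follows the method of Fine [1974].

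## 2 Modal Logic and Horn Conditions: A Brief Review

For background, see [Blackburn, de Rijke, and Venema 2001]. From now on we write $\Box$ for $K$ and $\Diamond$ for $\neg K\neg$, and take $\Diamond$ as primitive. An *extension* of a logic $L$ is a normal logic containing $L$, and $L+\alpha$ is the least extension containing $\alpha$. A formula $\varphi$ is *$L$-satisfiable* if $\neg\varphi\notin L$. This problem is *NP*-hard for every consistent $L$, because it includes propositional satisfiability.

A *frame* is a nonempty set of states with a binary relation $R$, and a *structure* is a frame with a truth assignment at each state. We say that $s$ *sees* $t$ if $sRt$. We write $R^i(s)$ for the set of endpoints of walks of length $i$ from $s$. A state is *live* if it has a successor, and *dead* otherwise. It is *inner* if it has a predecessor, and *deep* if it has an inner predecessor. A frame is *serial* if all its states are live, and *image-finite* if every $R(s)$ is finite.

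An *$L$-frame* is a frame in which $L$ is valid, and $\mathrm{Log}(\mathcal C)$ is the logic of the class $\mathcal C$. A *homomorphism* is a map that preserves edges. A *p-morphism* is a map $f$ with $R(f(s))=f[R(s)]$ for all $s$. Validity is preserved by generated subframes and p-morphic images.

Our axioms are Sahlqvist formulas, with the following frame conditions.

- W: any two live successors of a state have the same successors.
- P$_{n,m}$: $R^n=R^m$.
- C$_j$: every deep state is live, and $R(t)=R(s)$ whenever $s$ is inner and $t\in R^j(s)$.

In a frame validating W, induction on $i$ gives

$$R(t)=R^{i+1}(s)\quad\text{for every live } t\in R^i(s). \tag{1}$$

In a frame with root $r$, we write $V_i$ for $R^i(r)$.

The following standard result is obtained from a generated part of the canonical model over finitely many propositions.

**Theorem 2.1:** [Blackburn, de Rijke, and Venema 2001, Chapters 4 and 5] *If $\varphi$ is $L$-satisfiable, then it is true at the root of a rooted structure $M$ over the propositions of $\varphi$ such that (a) all formulas of $L$ over these propositions are true throughout $M$; (b) distinct states of $M$ disagree on some formula; and (c) the frame of $M$ validates every Sahlqvist formula in $L$.*

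We call $M$ a *canonical structure for $\varphi$*. If it is image-finite, then its frame is an $L$-frame. Indeed, a refutation of $\psi\in L$ would depend on the truth assignments at only finitely many states. By (b), these assignments can be defined by formulas, so a substitution instance of $\psi$ would contradict (a).

A *Horn clause* is a universally quantified implication whose premise is a finite, possibly empty, conjunction of atoms $xRy$, and whose conclusion is such an atom or *false*. Equality is not allowed. Let $\Theta$ be any set of Horn clauses, and suppose that a frame $F$ has a homomorphism to some model of $\Theta$. Repeatedly adding the edges required by $\Theta$ then produces a model $\mathrm{cl}(F)$ of $\Theta$. Every homomorphism from $F$ to a model of $\Theta$ is also a homomorphism from $\mathrm{cl}(F)$. Each edge of $\mathrm{cl}(F)$ already occurs in the closure of a finite subframe of $F$.

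Finally, for $u,v\in\mathbb N^k$, write $u\sqsubseteq v$ if $u\le v$ coordinatewise and $u$ and $v$ have the same zero coordinates. A *well-quasi-order* is a quasi-order in which every infinite sequence has an infinite nondecreasing subsequence. The following are well-quasi-orders:

- $(\mathbb N^k,\le)$ and $(\mathbb N^k,\sqsubseteq)$, by Dickson's lemma;
- finite multisets of vectors, where one is below another if it has an injection $h$ into the other with $v\sqsubseteq h(v)$ for all $v$ [Higman 1952];
- the $\sqsubseteq$-upward-closed sets of vectors, under reverse inclusion.

For $\le$, the last statement is Maclagan's [2001] theorem that antichains of monomial ideals are finite, combined with the ascending chain condition. For $\sqsubseteq$, apply it separately to each of the finitely many possible sets of zero coordinates.

## 3 The Result

In the main theorem, parts (a) and (b) apply to all normal logics, and parts (c) and (d) apply to the equality-free Horn logics defined above.

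**Theorem 3.1:**

*(a) Every consistent periodic logic is finitely axiomatizable, and its satisfiability problem is NP-complete.*

*(b) The satisfiability problem is NP-complete for every consistent, finitely axiomatizable logic containing W.*

*(c) Every Horn logic containing W is finitely axiomatizable. If it is not periodic, then it has continuum many extensions, and every set of binary strings reduces in polynomial time to satisfiability in one of them.*

*(d) If a Horn logic $L$ contains neither W nor any C$_j$, then it has continuum many extensions, and there is a formula $\alpha$ such that $(L+\alpha)$-satisfiability is NEXPTIME-hard.*

**Corollary 3.2:** *For a Horn logic $L$, the following are equivalent: $L$ is periodic; all consistent extensions of $L$ have NP-complete satisfiability problems; all extensions of $L$ are decidable; all extensions of $L$ are finitely axiomatizable; $L$ has countably many extensions. Moreover, satisfiability is NP-complete for every consistent logic $L+\alpha$ iff $L$ contains W or some C$_j$.*

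The corollary and the table in the introduction follow from the theorem and three observations. Extensions of periodic logics are periodic. Only countably many logics are decidable or finitely axiomatizable. And no *NEXPTIME*-hard problem is in *NP*, by the nondeterministic time hierarchy theorem [Seiferas, Fischer, and Meyer 1978].

### Periodic logics

**Proof of Theorem 3.1(a):** A *$k$-presentation* of a frame consists of a coloring $c$ of its states with $k$ colors, a partition of its states into *blocks*, and two relations $E,E'$ on colors, such that

$$sRt \iff (c(s),c(t))\in E, \text{ or } s,t \text{ are in the same block and } (c(s),c(t))\in E'.$$

This is a special case of the tree-models of Ganian et al. [2012].

**Lemma 3.3:** *Let $L_0$ be $\mathrm K+\mathrm W+\mathrm P_{n,m}$ or $\mathrm K+\mathrm C_j$. There is a $k$ such that every rooted $L_0$-frame has a $k$-presentation.*

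**Proof:** In the first case $V_m=V_n$, so every state lies in some $V_i$ with $i<m$. Color $s$ by whether it is live and by the set $\{i\le m: s\in V_i\}$. By (1), the colors determine the edges.

In the second case, let $r$ be the root and let $\mathcal X=\{R(s): s\text{ is live and inner}\}$. Suppose that $s$ is inner and $b,b'\in R(s)$. Since deep states are live, there is a state $t\in R^{j-1}(b)$. Then $R(t)=R(s)$, so $b'\in R^j(b)$, and hence $R(b')=R(b)$. Thus the members of each $X\in\mathcal X$ have a common successor set $\sigma(X)\in\mathcal X$.

By C$_j$, the map $\sigma^j$ is the identity. Two members of $\mathcal X$ that intersect have the same image under $\sigma$, so they are equal. Therefore $\mathcal X$ is a partition of the deep states, and $\sigma$ arranges it in cycles $X_0,\ldots,X_{e-1}$ with $e\le j$.

Make one block for each cycle, containing the live inner states $s$ for which $R(s)$ is on that cycle. Color such an $s$ by $e$, by the index $i$ with $R(s)=X_i$, by whether $s$ is deep, and by whether $rRs$. Its successors are exactly the deep states of its block with index $i+1 \bmod e$. This defines $E'$.

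The remaining states are the dead inner states, all of which are seen by $r$, and $r$ itself if it is not inner. Put them in a further block, and use two further colors. The edges leaving a root that is not inner are determined by the colors, and define $E$. ∎

Fix $L_0$ and $k$ as in the lemma. We first show that every extension of $L_0$ is the logic of its finite rooted frames. A canonical structure for a formula has a $k$-presentation. Call two states *alike* if they have the same color and truth assignment. Put $s\sim s'$ if they are alike and each state in the block of either is alike to a state in the block of the other.

This equivalence has finitely many classes, and it is a bisimulation. For if $s\sim s'$ and $sRt$ through $E$, then $s'Rt$. If $sRt$ through $E'$, then $s'$ sees a state of its own block that is alike to $t$, and hence equivalent to $t$. By Theorem 2.1(b), the structure is finite, so its frame validates the extension.

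The *profile* of a finite block is the vector in $\mathbb N^k$ that counts its states of each color.

**Lemma 3.4:** *Let $F,F'$ be finite frames with $k$-presentations using the same $E,E'$. Suppose that $g$ maps the blocks of $F'$ onto those of $F$, and that the profile of $g(X)$ is $\sqsubseteq$ the profile of $X$ for every $X$. Then $F$ is a p-morphic image of $F'$.*

**Proof:** Let $f$ map each block $X$ onto $g(X)$, preserving colors. Then $f$ is onto and preserves edges. Suppose that $f(s)Rt$. If this edge comes from $E$, then $s$ sees every preimage of $t$. Otherwise $t$ has a preimage in the block of $s$, and $s$ sees it. ∎

Suppose that an extension $L$ of $L_0$ is not finitely axiomatizable. Then there is a chain of logics $L_0\subsetneq L_1\subsetneq\cdots$. Choose a finite rooted $L_i$-frame $F_i$ that is not an $L_{i+1}$-frame, and give it a $k$-presentation. Let $U_i$ be the $\sqsubseteq$-upward closure of its set of profiles.

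By the well-quasi-orders of Section 2, there are $i<i'$ such that $F_i$ and $F_{i'}$ use the same $E,E'$, the blocks of $F_i$ inject into blocks of $F_{i'}$ with $\sqsupseteq$ profiles, and $U_{i'}\subseteq U_i$. Invert the injection, and send each remaining block of $F_{i'}$ to a block of $F_i$ with a $\sqsubseteq$ profile. By Lemma 3.4, $F_i$ is a p-morphic image of $F_{i'}$. It is therefore an $L_{i+1}$-frame, a contradiction. So $L=\mathrm K+\lambda$ for some formula $\lambda$.

For a finite presented frame $F$, define $F^{[N]}$ by lowering to $N$ every profile entry that exceeds $N$, and then lowering to $N$ every multiplicity of a profile that exceeds $N$. This frame has at most $kN^2(N+1)^k$ states, and is a p-morphic image of $F$ by Lemma 3.4.

**Lemma 3.5:** *If $N>k|\psi|$, then $\psi$ is satisfiable in $F$ iff it is satisfiable in $F^{[N]}$.*

**Proof:** One direction follows from the p-morphism. For the other, let $\psi$ be true at $w$ in a structure on $F$. Mark the block of $w$. For each color and each subformula $\chi$ of $\psi$, also mark a block containing a state of that color that satisfies $\chi$, if there is one. At most $N$ blocks are marked, so in forming $F^{[N]}$ we can keep them all.

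Within each kept block and each color, we can also keep a state satisfying $\chi$, for every subformula $\chi$ satisfied there, and we can keep $w$. This realizes $F^{[N]}$ as a subframe. A kept state that has a successor satisfying a subformula has a kept successor satisfying it. By induction, all subformulas keep their truth values. ∎

Thus $\varphi$ is $L$-satisfiable iff it is satisfiable in an $L$-frame $F$ of polynomial size that has a $k$-presentation. Guess the presentation and the truth assignments, and check $\varphi$. To check that $F$ validates $\lambda$, compute $F^{[N_0]}$ for the constant $N_0=k|\neg\lambda|+1$ and consult a fixed finite table. This is correct by Lemma 3.5. ∎

### Weak negative introspection

**Proof of Theorem 3.1(b):** Let $L=\mathrm K+\lambda$, where $\lambda$ has W as a conjunct and has modal depth $d\geq 2$. We certify satisfiability by giving an initial part of a structure, together with evidence that it can be continued.

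Let $s$ be a state of an image-finite frame validating W. The *window* of $s$ is $R^0(s)\cup\cdots\cup R^d(s)$. Label each state $t$ of the window by whether it is live and by the set $\{i\le d:t\in R^i(s)\}$. The *count* of $s$ is the vector giving the number of states with each label. By (1), the labels determine all edges leaving $R^0(s)\cup\cdots\cup R^{d-1}(s)$. So the count determines whether $\lambda$ is valid at $s$, that is, true at $s$ under all truth assignments.

Call a vector *legal* if it is the count of a state in some image-finite $L$-frame.

**Lemma 3.6:** *There is a constant $N\geq 1$ such that $v$ is legal iff the coordinatewise minimum $\min(v,N)$ is legal.*

**Proof:** By (1), two states of a window with the same label have the same successors. Identifying them is a p-morphism, and its only effect on the count is to lower that entry by one. Hence the illegal vectors are $\sqsubseteq$-upward closed. They have finitely many minimal elements by Dickson's lemma. Let $N$ bound the entries of these elements. ∎

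Let $n=|\varphi|$. A *certificate* for $\varphi$ is a finite rooted structure $M$ whose frame validates W, whose root satisfies $\varphi$, and which has one of the following properties:

(i) every state has a legal count;

(ii) $V_n$ contains a live state, no live state lies in two of $V_0,\ldots,V_{n+d}$, and all states of $V_0\cup\cdots\cup V_n$ have legal counts.

By Lemma 3.6, certificates can be recognized in polynomial time. The next lemma therefore puts the problem in *NP*.

**Lemma 3.7:** *If $\varphi$ has a certificate, then it is $L$-satisfiable. If it is $L$-satisfiable, then it has a certificate with $O(n^2)$ states.*

**Proof:** Under (i), the certificate is based on an $L$-frame. Under (ii), choose a live state $z\in V_n$ and an $L$-frame $G$ with a state of the same count as $z$. Identify the two windows by a label-preserving bijection. Form $G^*$ by adding to $G$ the states of $V_0\cup\cdots\cup V_n$ that are outside the window of $z$, giving them the successors they have in $M$. These successors are all present, since $V_{n+1}=R(z)$.

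Every state of $V_0\cup\cdots\cup V_{n+d-1}$ has the same successors in $G^*$ as in $M$. This is clear for added states and for dead states. Any other such state is live and lies in $R^h(z)\subseteq V_{n+h}$ for some $h\le d$. By (ii) we have $h<d$, so its successors are determined by the labels.

It follows that $\varphi$ is satisfiable in $G^*$ and that $\lambda$ is valid at every added state. Since $G$ is a generated subframe of $G^*$, $\lambda$ is valid at the other states too. So $G^*$ is an $L$-frame.

Conversely, let $M_0$ be a canonical structure for $\varphi$. Consider two states of $V_i$ that have the same truth assignment and are both live or both dead. They have the same successors, so they satisfy the same formulas and are equal. Thus every $V_i$ is finite, the frame is an $L$-frame, and all its counts are legal.

Select the root and the following states.

- For each $i\le n$ and each subformula of $\varphi$ satisfied in $V_i$, select a state of $V_i$ that satisfies it.
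- For each $i\le n+d$, classify the states of $V_{i+1}\cup\cdots\cup V_{i+d}$ by whether they are live and by which of these $d$ sets contain them. Select $N+1$ states from each class, or the whole class if it is smaller.

Let $M$ be the restriction of $M_0$ to the set $X$ of selected states. It has $O(n^2)$ states, and its frame validates W. For $i\le n+2d$, the set $X$ meets $V_i$ if $V_i$ is nonempty, and contains a live state of $V_i$ if there is one. So for these $i$, the set $R^i(r)$ computed in $M$ is $V_i\cap X$, and selected live states of $V_0\cup\cdots\cup V_{n+d}$ remain live. By induction, subformulas of depth at most $n-i$ keep their truth values on $V_i\cap X$. Thus the root satisfies $\varphi$.

Suppose first that $V_0\cup\cdots\cup V_{n+d}$ is all of $M_0$. The second selection ensures that, for each selected state $s$, its counts in $M$ and $M_0$ agree after taking the minimum with $N$. (We select $N+1$ states because $s$ has a label of its own in its window.) So (i) holds by Lemma 3.6.

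Otherwise, each of $V_0,\ldots,V_{n+d}$ contains a live state. No live state lies in both $V_i$ and $V_{i'}$ with $i<i'\le n+d$, since (1) would give $V_{i+1}=V_{i'+1}$, and no new states would occur after $V_{i'}$. The same comparison of counts applies to the selected states of $V_0\cup\cdots\cup V_n$. So (ii) holds. ∎

This completes the proof of part (b). ∎

### Horn logics containing W

**Proof of Theorem 3.1(c):** Let $L=\mathrm{Log}(\mathcal C)$ contain W, where $\mathcal C$ consists of all models, or all serial models, of $\Theta$. Let $I$ be the infinite path $0\to1\to2\to\cdots$.

Suppose first that some clause of $\Theta$ fails in $I$, at states that are all less than $n$. If its conclusion is *false*, then $R^n=R^{n+1}=\emptyset$ throughout $\mathcal C$. Otherwise the failed conclusion is $iRi'$ with $i'\ne i+1$. Then every walk $s_0,\ldots,s_n$ in a frame of $\mathcal C$ has $s_iRs_{i'}$. Since $s_{i'}$ is live, (1) gives $R^{i+2}(s_0)=R^{i'+1}(s_0)$. Hence
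$$R^{n+1}(s_0)=R^{n+1+e}(s_0),\qquad\text{where } e=|i'-i-1|.$$
This equality also holds at states from which no walk of length $n$ starts. So $L$ is periodic, and is finitely axiomatizable by part (a) (or trivially, if it is inconsistent).

Now suppose that $I$ satisfies $\Theta$. Replace each state of $I$ by a nonempty layer, every member of which sees exactly the next layer. Since $\Theta$ is equality-free, the resulting frame is in $\mathcal C$.

For a binary string $x$, let $F_x$ be such a frame with the following layer sizes: first $1,3$; then $2,1$ for each bit 0 and $1,2$ for each bit 1, in order; and finally $3,1,1,\ldots$. Let $\psi_x$ assert that three mutually exclusive propositional formulas are all realized at distance 1 and at distance $2|x|+2$, and that two of them are realized at distance $i$ whenever layer $i$ of $F_x$ has size 2. Here "$\chi$ is realized at distance $i$" means $\Diamond^i\chi$.

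The formula $\psi_x$ is satisfiable in $F_y$ iff $x=y$. Thus the logics $\mathrm{Log}\{F_x:x\in X\}$ are distinct extensions of $L$, and $x\mapsto\psi_x$ reduces $X$ to the corresponding satisfiability problem.

It remains to axiomatize $L$ in this case. For $i\geq1$ and $h\geq 0$, let D$_{i,h}$ be $\Diamond^{i+h}\mathit{true}\Rightarrow\Box^i\Diamond\mathit{true}$. Let $L'\subseteq L$ be axiomatized by W, by those D$_{i,h}$ that belong to $L$, and by $\Diamond\mathit{true}$ if it belongs to $L$. By (1), a frame validating W and D$_{i,h}$ validates D$_{i+1,h}$ and D$_{i,h+1}$. All these axioms are Sahlqvist formulas, so Theorem 2.1 and Dickson's lemma show that $L'$ is finitely axiomatizable. To prove $L'=L$, it suffices to show that every rooted $L'$-frame $F$ is an $L$-frame.

Let $F'$ have layers $\{i\}\times V_i$, where $(i,t)$ sees the whole next layer if $t$ is live, and nothing otherwise. By (1), $F$ is a p-morphic image of $F'$. Since $F'$ maps homomorphically to $I$, $\mathrm{cl}(F')$ exists and has edges only from a layer to the next. If $F$ is serial, then no such edge is missing, so $F'\in\mathcal C$.

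If $F$ is not serial, then $\mathcal C$ is the class of all models of $\Theta$, and it suffices to show that $\mathrm{cl}(F')=F'$. Otherwise, some dead state $(i,t)$ acquires a successor. Necessarily $i\geq1$, and this already happens in the closure of layers $0,\ldots,i+h$, for some $h\geq1$ with $V_{i+h}\ne\emptyset$.

Take any walk $s_0,\ldots,s_{i+h}$ in a frame of $\mathcal C$, and any $u\in R^i(s_0)$. By (1), $s_{i-1}Ru$. Send $(i,t)$ to $u$, and every other state of layer $g$ to $s_g$. This is a homomorphism, so $u$ is live. Hence D$_{i,h}$ is in $L$, and so in $L'$. This contradicts the fact that $t$ is dead. ∎

### The remaining Horn logics

**Proof of Theorem 3.1(d):** We show that the frames of $L$ can represent arbitrary families of small sets, and then use these families to encode tilings.

A *design* is a finite set $B$ with $|B|\geq4$, together with a family $A$ of nonempty subsets of $B$, each of size at most 3, such that any two elements of $B$ lie in a common member of $A$. We consider frames whose states include a root $r$, the members of $A$, and the elements of $B$. In all of them, $r$ sees all of $A$, and each $a\in A$ sees its own elements. The remaining states and edges follow one of six *patterns*.

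1. The states of $B$ are dead. Each of the following may hold, except that the second and third do not both hold: $r$ sees itself; $r$ sees all of $B$; every $a\in A$ sees $r$; every $a\in A$ sees itself; every $a\in A$ sees all of $A$.
2. The root sees all of $B$, and every state sees itself.
3. The root sees all of $B$, and every state of $B$ sees itself.
4. The root sees all of $B$, and there is one further state $c$, seen by every state including itself.
5. Every state of $B$ sees all of $B$.
6. The sets $A\cup\{r\}$ and $B$ are cliques with loops, and $b$ sees $a$ whenever $b\in a$.

A logic *admits* a pattern if, for every design, some frame of that pattern over the design validates the logic.

**Lemma 3.8:** *A Horn logic $L$ that contains neither W nor any C$_j$ admits one of the six patterns.*

**Proof:** Let $\mathcal C$ and $\Theta$ define $L$ as before.

*Case 1: $\Box\Box\Diamond\mathit{true}\notin L$.* Then $\mathcal C$ is the class of all models of $\Theta$. Some model has a walk of length 2 that ends in a dead state. Since W $\notin L$, some model has walks $x\to y_1\to z_1$ and $x\to y_2\to z_2$ such that $y_2$ does not see $z_1$.

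Given a design, let $T$ be the tree with edges $r\to a\to(a,b)$ for $b\in a\in A$. Mapping $T$ onto the first walk shows that $\mathrm{cl}(T)$ exists and that the leaves remain dead. Mapping the branch of $a'$ to $y_2,z_2$, and all other branches to $y_1,z_1$, shows that $a'$ sees no leaf of another branch.

Every endomorphism of $T$ is an endomorphism of $\mathrm{cl}(T)$. Endomorphisms of $T$ fix $r$, and they can send any leaf to any leaf and any pair of distinct members of $A$ to any pair of members of $A$. So the new edges consist of some of the five families listed in pattern 1.

If $r$ sees a leaf, then all models of $\Theta$ are transitive, because $T$ maps onto any walk of length 2. In that case no $a$ sees $r$, since it would then see all the leaves. Sending each $(a,b)$ to $b$ is now a p-morphism from $\mathrm{cl}(T)$ onto a frame of pattern 1.

*Case 2: $\Box\Box\Diamond\mathit{true}\in L$.* Let $\mathcal C^s$ be the class of serial models of $\Theta$. Suppose that W or C$_j$ fails at the root of a rooted frame of $\mathcal C$. Since deep states are live, the failure involves only live states, and the live states form a serial subframe. Hence $\mathcal C^s$ is nonempty, and validates neither W nor any C$_j$.

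Let $\Sigma$ be the set of triples $(d,k,l)\in\mathbb N^3$ such that all frames of $\mathcal C^s$ satisfy

$$w\in R^d(x),\ u\in R^k(w),\ v\in R^l(w)\quad\Longrightarrow\quad uRv. \tag{2}$$

On serial frames, W corresponds to $(0,1,2)$, so this triple is not in $\Sigma$. Directly from (2),

$$(d,k,l)\in\Sigma \text{ implies } (d+1,k,l)\in\Sigma, \text{ and also } (d+1,k-1,l-1)\in\Sigma \text{ if } k,l\geq1. \tag{3}$$

We claim that a serial frame $F$ satisfying (2) for all triples in $\Sigma$ is an $L$-frame. Let $T$ be the tree obtained by unraveling $F$ from any state. It maps homomorphically to every serial frame, so $\mathrm{cl}(T)$ exists and is in $\mathcal C^s$.

Consider an edge $uRv$ of $\mathrm{cl}(T)$. Let the last common ancestor of $u$ and $v$ have depth $d$, and let $u$ and $v$ be at distances $k$ and $l$ from it. Any instance of the premise of (2) in a frame of $\mathcal C^s$ gives a homomorphism on the branches leading to $u$ and $v$. By seriality it extends to $T$, so $(d,k,l)\in\Sigma$. Therefore the projection from $\mathrm{cl}(T)$ to $F$ preserves edges, and is a p-morphism. This proves the claim.

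Frames of patterns 2–6 are serial, and they satisfy (2) for the following triples.

| Pattern | Triples | Reason |
|---|---|---|
| 2 | $k=0$ | reflexive and transitive |
| 3 | $d\geq2$, or $k=0<l$ | deep states see only themselves; transitive |
| 4 | $d+l\geq3$, or $k=0<l$ | walks of length at least 3 end in $c$; transitive |
| 5 | $\min(d+k,d+l)\geq2$, or $(k,l)=(0,1)$ | deep states see one another |
| 6 | $k+l\le1$ | reflexive and symmetric |

It suffices to show that one row contains all of $\Sigma$. In the following three steps we argue in an arbitrary frame of $\mathcal C^s$.

*Step 1: $\Sigma$ contains no $(0,k,1)$ with $k\geq1$, and no $(d,k,0)$ with $d\le1$ and $k\geq2$.*

Suppose that $(0,k,1)\in\Sigma$ with $k\geq 1$, and let $a,a'\in R(x)$. Any $u\in R^{k-1}(a)$ sees $a'$, so $a'\in R^k(a)$. A second application of the triple gives $R(a)\subseteq R(a')$. So W is valid, a contradiction.

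Suppose that $(1,k,0)\in\Sigma$ with $k\geq2$. Let $w$ be inner, $a,a'\in R(w)$, and $b\in R(a)$. Any $u\in R^{k-2}(b)$ sees $w$, so $a'\in R^k(b)$, and hence $a'Rb$. Thus all successors of an inner state have the same successors. If $s$ is inner and $t\in R^{k+1}(s)$, then some $u\in R^k(s)$ sees both $s$ and $t$, so $R(s)=R(t)$. So C$_{k+1}$ is valid, again a contradiction. The case $d=0$ follows by (3).

*Step 2: If $\Sigma$ contains $(1,0,0)$ or $(1,1,0)$, then row 2 or row 6 contains $\Sigma$.*

Every inner state now lies on a closed walk, so it is the endpoint of walks of every length. Hence $(d,k,l)\in\Sigma$ implies $(1,k,l)\in\Sigma$.

Suppose that $(1,1,0)\in\Sigma$, so that $R$ is symmetric on inner states. A triple with $k+l\geq2$ then gives $R^{k+l}(s)\subseteq R(s)$ for all inner $s$. A walk from an inner state can be lengthened by going back and forth. So, according to the parity of $k+l$, either $R^2(s)\subseteq R(s)$ for all inner $s$ or $R^3(s)\subseteq R(s)$ for all inner $s$. The first implies the second. Together with symmetry, the second gives $R(t)=R(s)$ for $t\in R^2(s)$, which is C$_2$. So there is no such triple, and row 6 contains $\Sigma$.

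Suppose instead that $(1,0,0)\in\Sigma$ and $(1,1,0)\notin\Sigma$. Inner states see themselves, so any triple with $k\geq1$ would imply $(1,1,0)$. Hence row 2 contains $\Sigma$.

*Step 3: Otherwise, row 3, 4, or 5 contains $\Sigma$.*

By Step 1 and (3), every triple of $\Sigma$ other than $(0,0,1)$ now has $d+l\geq2$. Suppose that each of the three rows misses a triple of $\Sigma$.

- A triple outside row 4 is $(0,k,2)$ with $k\geq2$, or $(1,k,1)$ with $k\geq1$, or $(2,k,0)$. By (3), $(2,e-1,0)\in\Sigma$ for some $e\geq1$. So every deep state lies on a closed walk of length $e$.
- A triple outside row 3 has $d\le1$ and $k,l\geq1$. So $(1,k,l)\in\Sigma$ for some $k,l\geq1$, which we fix.
- A triple outside row 5 is $(0,0,l')$ or $(1,0,l')$ with $l'\geq2$, or $(0,1,l')$ with $l'\geq3$. By (3), there is an $m\geq2$ such that $R^m(s)\subseteq R(s)$ for all inner $s$.

Let $s$ be inner and $b,b'\in R(s)$. Choose $u\in R^{k-1}(b)$, and let $v$ be reached by going $l-1$ steps around a closed walk of length $e$ from $b'$. Then $uRv$, and $v$ returns to $b'$ in $(l-1)(e-1)$ steps. Hence $b'\in R^h(b)$, where $h=k+(l-1)(e-1)$.

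Put $j=h(m-1)$. Iterating the last conclusion, and also the inclusion $R^m(s)\subseteq R(s)$, we get
$$R(s)\subseteq R^j(b)\quad\text{and}\quad R^{j+1}(s)\subseteq R(s)$$
for all inner $s$ and all $b\in R(s)$. Now let $t\in R^j(s)$. Then $R(t)\subseteq R(s)$. Choosing $b\in R(t)$, we also have $R(s)\subseteq R^j(b)\subseteq R^{j+1}(t)\subseteq R(t)$. So C$_j$ is valid, a contradiction. ∎

**Lemma 3.9:** *If $L$ admits a pattern, then $(L+\alpha)$-satisfiability is NEXPTIME-hard for some $\alpha$.*

**Proof:** For patterns 4–6, let $\alpha$ be
$$\Diamond\Diamond p\land\Diamond\Diamond q\Rightarrow\Diamond(\Diamond p\land\Diamond q).$$
It is valid at $s$ if any two states of $R^2(s)$ are seen by a single successor of $s$. In patterns 4 and 5, a suitable member of $A$ serves when $s=r$, and any successor serves otherwise. In pattern 6, any three states have a common neighbor: a state of $B$ if all three are in $B$, and a suitable member of $A$ otherwise. So $\alpha$ is valid in all frames of these patterns.

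For $1\le i\le4$, let $\kappa_i$ be $p_i\land\bigwedge_{i'\ne i}\neg p_{i'}$. Say that a state has *kind $i$* if it satisfies $\kappa_i$. Let $\Delta\chi$ be $\Diamond(\chi\land\Box\mathit{false})$ for pattern 1, and $\Diamond(\chi\land\Box\chi)$ for patterns 2 and 3. In these patterns, $\Delta\chi$ holds exactly at the states that see a state of $B$ satisfying $\chi$. Let $\alpha$ be
$$\Big(\bigwedge_i\Diamond\Delta\kappa_i\Big)\land\Diamond\Delta p\land\Diamond\Delta q\ \Rightarrow\ \Diamond\Big(\Delta p\land\Delta q\land\neg\bigwedge_i\Delta\kappa_i\Big).$$
If the premise holds at $s$, then $|R^2(s)\cap B|\geq4$. In patterns 1–3, this implies that $s$ sees all of $A$. (For pattern 1, this uses the excluded combination.) Some $a\in A$ contains both a state satisfying $p$ and a state satisfying $q$. Since $|a|\le3$, it witnesses the conclusion. So $\alpha$ is valid in these frames too.

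We reduce from the following *NEXPTIME*-complete problem [Fürer 1984; Börger, Grädel, and Gurevich 1997]. Given a finite set of tiles, horizontal and vertical adjacency relations, a tile $t_0$, and $n$ in unary, can the $2^n\times2^n$ square be tiled with $t_0$ at the origin?

Number the cells by $2n$-bit *positions*, with $n$ bits for each coordinate. A *label* is a truth assignment to propositions $v_1,\ldots,v_m$ that encode a position and a tile. We choose the encoding so that every assignment encodes some such pair. An ordered pair of labels is *compatible* unless the second cell is the right or upper neighbor of the first and the tiles violate the corresponding relation.

Call a set $X$ of states *correct* if it satisfies the following conditions.

(i) If $X$ has states of both kinds 1 and 2, then its states of kind 1 have a common label $\ell_1$, its states of kind 2 have a common label $\ell_2$, and $(\ell_1,\ell_2)$ is compatible.

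(ii) If $X$ has a state of kind 3 and a state of kind 1 or 2, then it has both kinds 1 and 2, and $\ell_1=\ell_2$.

(iii) If $X$ has a state of kind 4 and a state of kind 1 or 2, then it has both kinds 1 and 2, and the position of $\ell_1$ is that of $\ell_2$ plus one, modulo $2^{2n}$.

There is a formula $\rho$ of polynomial size that holds at $s$ iff $R(s)$ is correct. Indeed, $\bigwedge_h\neg(\Diamond(\kappa_i\land v_h)\land\Diamond(\kappa_i\land\neg v_h))$ says that the successors of kind $i$ have a common label, and $\Diamond(\kappa_i\land v_h)$ then gives its $h$th bit. Equality, succession, and compatibility are expressed by propositional formulas of polynomial size in these bits.

Let *start* say that the label has position 0 and tile $t_0$. Let $\varphi$ be
$$\Big(\bigwedge_i\Diamond\Diamond\kappa_i\Big)\land\Diamond\Diamond(\kappa_1\land\mathit{start})\land\Box(\rho\lor\beta)\land\Box\Box\Big(\bigvee_i\kappa_i\Rightarrow\theta\Big),$$
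where $\beta$ and $\theta$ depend on the pattern:

- For patterns 4–6, $\beta$ is *false* and $\theta$ is *true*.
- For patterns 1–3, $\beta$ is $\bigwedge_i\Diamond\kappa_i$.
- For pattern 1, $\theta$ is $\Box\mathit{false}$.
- For patterns 2 and 3, $\theta$ is the conjunction of $(v\Rightarrow\Box v)\land(\neg v\Rightarrow\Box\neg v)$ over $v\in\{p_1,\ldots,p_4,v_1,\ldots,v_m\}$.

Suppose that a tiling exists. Let $B$ have one state of kind 3, one state of kind 4, and, for each position, one state of each of the kinds 1 and 2. These last two carry the same label, which encodes the position and its tile. Let $A$ consist of the nonempty correct subsets of $B$ of size at most 3.

This is a design. A state of kind 3 or 4, together with a state of kind 1 or 2, extends to a correct triple, and every other pair is itself correct. Take an $L$-frame of the admitted pattern over this design, and make all propositions false outside $B$. Within $B$, a successor of $r$ sees a member of $A$, or at most one state, or all states. In the first two cases it satisfies $\rho$. The last case occurs only in patterns 1 and 2, and then it satisfies $\beta$. The other conjuncts hold by construction. So $\varphi$ is true at $r$, in a frame for $L+\alpha$.

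Conversely, suppose that $\varphi$ is $(L+\alpha)$-satisfiable, and take a canonical structure for $\varphi$ with root $w$. Let $Y$ be the set of states of $R^2(w)$ that have a kind. For $y\in Y$, let $\chi_y$ be the conjunction of literals describing its kind and label. For patterns 1–3, the last conjunct of $\varphi$ makes $\Delta\chi$ equivalent to $\Diamond\chi$ at the successors of $w$, whenever $\chi$ is some $\chi_y$ or $\kappa_i$.

In all cases, then, substituting $\chi_y$ and $\chi_{y'}$ for $p$ and $q$ in $\alpha$ gives a successor $s$ of $w$ that satisfies $\Diamond\chi_y\land\Diamond\chi_{y'}\land\neg\beta$. So $R(s)$ is correct, and contains states with the kinds and labels of $y$ and $y'$.

Let $\Lambda_i$ be the set of labels of the states of kind $i$ in $Y$. Pairing with a state of kind 3 shows that $\Lambda_1\subseteq\Lambda_2$. Pairing with a state of kind 4 shows that if a position occurs in $\Lambda_2$, then the next position occurs in $\Lambda_1$. So all positions occur in $\Lambda_1$. By (i) and $\Lambda_1\subseteq\Lambda_2$, any two labels in $\Lambda_1$ are compatible. Choosing one label for each position, with tile $t_0$ at position 0, gives a tiling. ∎

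**Lemma 3.10:** *If $L$ admits a pattern, then it has continuum many extensions.*

**Proof:** For $n\geq4$, let $B_n$ have $n$ elements, and let $A_n$ consist of all its 3-element subsets. Let $F_n$ be an $L$-frame of the admitted pattern over this design. No state of $F_n$ sees exactly two states of $B_n$.

We claim that, for $m\ne n$, there is no p-morphism $f$ from a rooted generated subframe $G$ of $F_m$ onto $F_n$. Suppose otherwise. Counting states gives $m>n$. Write $B^+$ for $B\cup\{c\}$ in pattern 4, and for $B$ in the other patterns. Then $f$ maps $B_m^+\cap G$ into $B_n^+$, for the following reasons.

- In pattern 1, $B^+$ is the set of dead states.
- In patterns 2 and 3, it is the set of states that see just themselves.
- In pattern 4, $c$ is the only reflexive state, so $f(c)=c$, and $B^+$ is the set of states that see just $c$.
- In pattern 5, it is the set of reflexive states.
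- In pattern 6, $G=F_m$. The only cover of $F_n$ by two cliques consists of $B_n$ and $A_n\cup\{r\}$. The clique $f[A_m\cup\{r\}]$ is the successor set of $f(r)$, and $B_n$ is not a successor set. So $f[B_m]=B_n$ and $f[A_m\cup\{r\}]=A_n\cup\{r\}$.

Consequently, several members of $A_m$ belong to $G$ and are mapped into $A_n$. Let $a_0$ be one of them. In every pattern, a rooted generated subframe that contains two members of $A$ contains them all, so $A_m\subseteq G$. For each $a\in A_m$, write $f[a]$ for the set of images of its three elements. Then
$$R(f(a))\cap B_n=f[a]\cap B_n. \tag{4}$$
Indeed, a successor of $a$ outside $B_m$ can be mapped into $B_n$ only in pattern 2. There that successor is $a$ itself, and then $f[a]=\{f(a)\}$.

By (4), $f[a_0]$ consists of three distinct states of $B_n$. Since $m>n$, either some $b\in B_m$ is mapped outside $B_n$, or two states $b,b'\in B_m$ have the same image in $B_n$. In the first case, let $a$ consist of $b$ and two elements of $a_0$. In the second, let it consist of $b$, $b'$, and an element of $a_0$ with a different image. By (4), $f(a)$ sees exactly two states of $B_n$. This contradiction proves the claim.

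Now use a proposition $q_t$ for each state $t$ of $F_n$. Let $\psi_n$ say that $q_r$ holds and that, at every state within three steps, exactly one $q_t$ holds and $\Diamond q_u$ holds just for the $u\in R(t)$. In $F_m$, whatever is reachable from a state is reachable within three steps. So a structure on $F_m$ satisfying $\psi_n$ defines a p-morphism from a rooted generated subframe onto $F_n$. Hence $\psi_n$ is satisfiable in $F_m$ iff $m=n$, and the logics $\mathrm{Log}\{F_n:n\in X\}$ are distinct extensions of $L$. ∎

Lemmas 3.8–3.10 give part (d), and complete the proof of Theorem 3.1. ∎

### Examples

The logics of [Halpern and Rêgo 2006] are periodic if they include A5, and admit pattern 2 if they do not. So among these logics, negative introspection is exactly what rules out a *NEXPTIME*-hard extension by one axiom.

The Horn logic $\mathrm K+\Box^3\mathit{false}$ is *NP*-complete, since its satisfiable formulas have tree models of depth at most 2 and polynomial size. But it admits pattern 1. So the *NP* bounds of Hemaspaandra and Schnoor do not in general extend even to finitely axiomatizable extensions.

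Finally, add $\neg K^lp\Rightarrow K^k\neg Kp$ to KD. The resulting logic is that of the serial frames satisfying (2) for the triple $(0,k,l)$, and the proofs above classify it.

- If $l=1$ and $k\geq1$, or if $l=0$ and $k\geq2$, then all its consistent extensions are *NP*-complete. In the first case it contains W by Step 1 of Lemma 3.8, and its frame condition fails in the path $I$. In the second case it contains C$_{k+1}$.
- If $(k,l)=(1,2)$, then all its consistent, finitely axiomatizable extensions are *NP*-complete, but some other extensions are undecidable.
- In every other case it admits pattern 2, 4, 5, or 6, so one further axiom makes satisfiability *NEXPTIME*-hard.

## References

Bezhanishvili, N. and I. Hodkinson (2004). All normal extensions of S5-squared are finitely axiomatizable. *Studia Logica 78*, 443–457.

Blackburn, P., M. de Rijke, and Y. Venema (2001). *Modal Logic*. Cambridge: Cambridge University Press.

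Börger, E., E. Grädel, and Y. Gurevich (1997). *The Classical Decision Problem*. Berlin: Springer.

Fine, K. (1971). The logics containing S4.3. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik 17*, 371–376.

Fine, K. (1974). An ascending chain of S4 logics. *Theoria 40*, 110–116.

Fürer, M. (1984). The computational complexity of the unconstrained limited domino problem (with implications for logical decision problems). In *Logic and Machines: Decision Problems and Complexity*, LNCS 171, pp. 312–319.

Ganian, R., P. Hliněný, J. Nešetřil, J. Obdržálek, P. Ossona de Mendez, and R. Ramadurai (2012). When trees grow low: shrubs and fast MSO$_1$. In *Proc. 37th Symp. on Mathematical Foundations of Computer Science*, pp. 419–430.

Halpern, J. Y. and L. C. Rêgo (2006). Characterizing the NP-PSPACE gap in the satisfiability problem for modal logic. arXiv:cs/0603019.

Halpern, J. Y. and L. C. Rêgo (2007). Characterizing the NP-PSPACE gap in the satisfiability problem for modal logic. *Journal of Logic and Computation 17*(4), 795–806.

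Hemaspaandra, E. and H. Schnoor (2008). On the complexity of elementary modal logics. In *Proc. 25th Symp. on Theoretical Aspects of Computer Science*, pp. 349–360. Full version: arXiv:0802.1884.

Higman, G. (1952). Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society (3) 2*, 326–336.

Ladner, R. E. (1977). The computational complexity of provability in systems of modal propositional logic. *SIAM Journal on Computing 6*(3), 467–480.

Litak, T. and F. Wolter (2005). All finitely axiomatizable tense logics of linear time flows are coNP-complete. *Studia Logica 81*, 153–165.

Maclagan, D. (2001). Antichains of monomial ideals are finite. *Proceedings of the American Mathematical Society 129*, 1609–1615.

Michaliszyn, J. and J. Otop (2012). Decidable elementary modal logics. In *Proc. 27th IEEE Symp. on Logic in Computer Science*, pp. 491–500.

Michaliszyn, J., J. Otop, and E. Kieroński (2015). On the decidability of elementary modal logics. *ACM Transactions on Computational Logic 17*(1).

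Nagle, M. C. and S. K. Thomason (1985). The extensions of the modal logic K5. *Journal of Symbolic Logic 50*(1), 102–109.

Seiferas, J. I., M. J. Fischer, and A. R. Meyer (1978). Separating nondeterministic time complexity classes. *Journal of the ACM 25*(1), 146–167.

Spaan, E. (1993). *Complexity of Modal Logics*. Ph.D. thesis, University of Amsterdam.
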